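\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\B{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}
\def\co{\mathrm{co}}

\title{\LARGE \bf Control invariant set iterations converge at a universal rate\\ for most scalings of the dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many backward steps are needed to approximate the maximal $\lambda$-contractive set of a linear system without disturbances, that is, the maximal control invariant set of the dynamics divided by $\lambda$. The constraint sets are compact and convex, with the origin in their interior and asymmetry $\alpha$ ($\alpha=1$ for symmetric sets). For every system with $n$ states and $m$ inputs, and for all $\log\lambda$ outside a set of length $\delta\le1$, we prove that
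$O\big((\alpha n/\delta)\log(\alpha(n+m)/\eps)\big)$
steps give accuracy $\eps$ relative to the state constraints. The constant is absolute, and neither controllability nor a bound on the data is required. For symmetric constraints and small $\eps$ the order is optimal. For rational polytopic constraints and stabilizable scaled dynamics, linear programs then produce an exactly contractive set, together with a certificate that it is maximal up to a factor $1+\eps$. For the same values of $\lambda$, this takes time polynomial in the input size, $\alpha$, $1/\delta$ and $\log(1/\eps)$.
\end{abstract}

\section{Introduction}

The maximal control invariant set consists of the states from which the constraints can be satisfied forever. It bounds the domain of every admissible controller, in particular of every predictive one. If the state must also decay at a rate $\lambda$, one obtains the maximal $\lambda$-contractive set \cite{Blanchini94,BlanchiniBook}. Both are limits of the sets $\Sigma_N$ obtained by applying the one-step backward operator $N$ times to the state constraints \cite{Bertsekas72}. The iteration need not terminate, and finite procedures are obtained by relaxing the contraction rate \cite{Blanchini94} or the constraints \cite{Rungger17}. Exact computation is coNP-hard, for output representations that can be compared efficiently with a polytope \cite{Villanueva26}.

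Fiacchini and Alamir \cite{FA17,FA18} showed that the $N$-step sets need not be computed explicitly. A linear program (LP) certifies that a box lies in its own $N$-step set, and the convex hull of the first $N$ backward sets is then control invariant. The inclusion test was generalized in \cite{Sadraddini19}, and other implicit invariant sets are given in \cite{Anevlavis21}. On a random system with $20$ states, $N=15$ gave a nearly maximal set in \cite{FA17}. The cost is polynomial in $N$, so whether the problem is easy depends on how large $N$ has to be.

Exponential convergence in $N$ is known for controllable systems \cite{Cwikel86,Darup17} and, more generally, when the backward sets of an invariant set contain it in their interior \cite{Liu22}. For stable autonomous systems, horizon bounds are given in \cite{Ossareh24}. In these results the rate depends on the system and deteriorates as the control authority or the stability margin vanishes. At a prescribed $\lambda$ this is unavoidable: a scalar system may already need a horizon exponential in the bit size of its data.

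We prove that no system is slow for more than a few values of $\lambda$. Let the constraint sets be compact and convex, with the origin in their interior and asymmetry $\alpha$. For every system and every $\delta\in(0,1]$ there are fewer than $4n$ intervals, of total length at most $\delta$, such that for $\log\lambda$ outside them
\begin{equation}\label{eq:main}
\Sigma_N\subseteq\Sigma_\infty\oplus 2000\,\alpha^2(n+m)^6\exp\Big(-\frac{\delta N}{768\,\alpha n}\Big)\,(X\cap -X)\qquad\forall N\ge1 .
\end{equation}
The system matrices and the sizes of the constraints affect the position of the intervals but not the bound. The exponent $\delta N/n$ is optimal up to a constant. For stabilizable systems with rational polytopic data, we deduce that the method of \cite{FA17}, completed by a second LP that certifies its accuracy, has polynomial smoothed complexity in the spirit of \cite{Spielman04}, provided $\alpha$ is polynomially bounded. Only the scalar $\lambda$ is perturbed, and trying $8n$ values of it removes the randomness. No bound is claimed for a value of $\lambda$ fixed in advance, such as $\lambda=1$, if it is exceptional.

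The proof has two ingredients. A rank argument shows that, for most $\lambda$, a trajectory can be stopped by a correction of total size $O(n/\delta)$. An argument based on Jensen's formula shows that, for most $\lambda$, a finite trajectory is exponentially close to an infinite one away from its ends. Convexity then converts these facts into geometric convergence, a role that it also plays in \cite{Cwikel86,Liu22}.

\paragraph*{Notations}
We write $\N=\{0,1,\ldots\}$ and $a_+=\max\{a,0\}$. The symbols $\oplus$ and $\co$ denote Minkowski addition and convex hull, and $\B^n=[-1,1]^n$. The Euclidean, Frobenius and maximum norms are $|\cdot|_2$, $|\cdot|_F$ and $|\cdot|_\infty$; for a matrix, $|\cdot|_2$ and $|\cdot|_\infty$ are the induced norms. Sequences on $\Z$ are identified with Laurent series on the unit circle, $z(\zeta)=\sum_tz_t\zeta^t$.

\section{Problem formulation and preliminary results}

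Consider the system
\begin{equation}\label{eq:system}
x^+=Ax+Bu,\qquad x\in X\subseteq\R^n,\quad u\in U\subseteq\R^m .
\end{equation}

\begin{assumption}\label{ass}
The sets $X$ and $U$ are compact and convex and have the origin in their interior. The number $\alpha\ge1$ satisfies $-X\subseteq\alpha X$ and $-U\subseteq\alpha U$.
\end{assumption}

This assumption holds throughout, except in Example 2. Given $\lambda>0$, a set $\Omega\subseteq X$ is \emph{$\lambda$-contractive} if for every $x\in\Omega$ there is $u\in U$ with $Ax+Bu\in\lambda\Omega$. Equivalently, it is control invariant for the scaled system
\begin{equation}\label{eq:scaled}
\lambda x^+=Ax+Bu .
\end{equation}
If $\lambda\le1$, a convex $\lambda$-contractive set containing the origin is also control invariant for (\ref{eq:system}). Define
\[
\Sigma_0=X,\qquad \Sigma_{k+1}=\{x\in X:\ Ax+Bu\in\lambda\Sigma_k\text{ for some }u\in U\},\qquad \Sigma_\infty=\bigcap_k\Sigma_k .
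\]
By compactness, $\Sigma_\infty$ is the maximal $\lambda$-contractive set \cite{Bertsekas72}.

Put $d=n+m$, $Z=X\times U$, $X_s=X\cap -X$, $E=[I\ \ 0]$ and $D=[A\ \ B]$. For a sequence $z_t=(x_t,u_t)$ let
\[
(Lz)_t=\lambda Ez_t-Dz_{t-1},\qquad L(\zeta)=\lambda E-\zeta D .
\]
A \emph{trajectory} on an interval of integers is a sequence with $(Lz)_t=0$ whenever $t-1$ and $t$ belong to the interval. It is \emph{admissible} if it takes values in $Z$. Thus $\Sigma_\infty$ is the set of initial states of the admissible trajectories on $\N$.

Let $\|\cdot\|$ be the norm with unit ball $Z\cap -Z$, and $\|\cdot\|_*$ its dual. Then $\|z\|\le1$ implies $z\in Z$, which implies $\|z\|\le\alpha$. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. In Section~\ref{sec:exc} we use such bases for the states and for the inputs, so that
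\begin{equation}\label{eq:auerbach}
|z|_\infty\le\|z\|\le d\,|z|_\infty .
\end{equation}
The two propositions of that section are statements that do not depend on the coordinates.

We also need the following classical estimate, see \cite{Boyd87}.

\begin{lemma}\label{lem:hankel}
Let $\phi$ be a scalar function, analytic near the unit circle and bounded by $c$ on it. If $(\phi_t)_{t\ge1}$ satisfies a linear recurrence of order $n$ with constant coefficients, then $\sum_{t\ge1}|\phi_t|\le2nc$.
\end{lemma}

\begin{proof}
The Hankel matrix $(\phi_{i+j+1})_{i,j\ge0}$ has rank at most $n$ and operator norm at most $c$, hence nuclear norm at most $nc$. The nuclear norm bounds the absolute sum of the diagonal and that of the first superdiagonal. These two contain all the $\phi_t$ with $t\ge1$.
\end{proof}

\section{Exceptional contraction rates}\label{sec:exc}

Fix $\delta\in(0,1]$ and write
\[
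s=\log\lambda,\qquad \eta=\frac{\delta}{24n},\qquad \beta=\frac\eta8,\qquad K=300\,d^6 .
\]

\subsection{Stopping a two-sided trajectory}

Define
\[
\kappa_t=\Big(2\sum_{k=1}^ne^{-2\eta k|t|}\Big)^{1/2},\qquad t\in\Z .
\]
For $t\ne0$ we have $\kappa_t^2\le e^{-\eta|t|}/\sinh(\eta|t|)\le e^{-\eta|t|}/(\eta|t|)$. Therefore
\begin{equation}\label{eq:kappa}
\sum_{t\in\Z}\kappa_te^{\eta|t|/4}\le\sqrt{2n}+2\int_0^\infty\frac{e^{-\eta t/4}}{\sqrt{\eta t}}\,dt=\sqrt{2n}+\frac{4\sqrt\pi}{\eta}\le\frac8\eta .
\end{equation}

\begin{proposition}\label{prop:stop}
There is a union $\cE_1$ of fewer than $2n$ intervals, of total length at most $8n\eta$, with the following property. If $s\notin\cE_1$ and $v$ is a trajectory on $\Z$ with $\|v_t\|\le ce^{\eta|t|}$ for all $t$, then there is a sequence $g$ such that
\begin{equation}\label{eq:stop}
(Lg)_0=\lambda Ev_0,\qquad (Lg)_t=0\ \ (t\ne0),\qquad \|g_t\|\le \ell c\,\kappa_t\ \ (t\in\Z),
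\end{equation}
with $\ell=1$. With $\ell=n$, the sequence $g$ can be chosen to depend linearly on $v$.
\end{proposition}

The sequence equal to $v_t+g_t$ for $t<0$ and to $g_t$ for $t\ge0$ is then a trajectory. In this sense $g$ stops $v$ at time $0$.

\begin{proof}
By homogeneity take $c=1$. Call $s$ \emph{bad} if the assertion with $\ell=1$ fails for some $v$. The set $\{Lg:\|g_t\|\le\kappa_t\ \forall t\}$ is convex and compact in the product topology, whose continuous linear functionals are the finitely supported sequences. Hence, for a bad $s$, strict separation gives a finitely supported sequence $\xi_t\in\R^n$ such that, after normalization,
\begin{equation}\label{eq:dual}
\sum_t\kappa_t\|\omega_t\|_*<1=\lambda\xi_0^TEv_0,\qquad\text{where}\quad \omega_t=\lambda E^T\xi_t-D^T\xi_{t+1}.
\end{equation}
Every trajectory $z$ on $\Z$ satisfies $\omega_t^Tz_t=\lambda\xi_t^TEz_t-\lambda\xi_{t+1}^TEz_{t+1}$, and so
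\begin{equation}\label{eq:tele}
\lambda\xi_0^TEz_0=\sum_{t\ge0}\omega_t^Tz_t=-\sum_{t<0}\omega_t^Tz_t .
\end{equation}

Suppose that there are $2n$ bad values $s_1<\dots<s_{2n}$ with gaps at least $2\eta$. Denote their data by $\lambda_j,v^j,\xi^j,\omega^j$. The $2n\times2n$ matrix
\[
M_{jk}=\lambda_j(\xi_0^j)^TEv_0^k
\]
has rank at most $n$ and unit diagonal. The sequence $z_t=e^{(s_k-s_j)t}v_t^k$ is a trajectory for the rate $\lambda_j$. Apply (\ref{eq:tele}) to it, using the sum over $t\ge0$ if $k<j$ and the sum over $t<0$ if $k>j$. Since $|s_j-s_k|-\eta\ge\eta|j-k|$, we get
\[
|M_{jk}|\le\sum_te^{-\eta|j-k||t|}\,\|\omega_t^j\|_*,\qquad k\ne j .
\]
For fixed $j$, the $2n-1$ numbers $|j-k|$ take each value at most twice, so $\sum_{k\ne j}e^{-2\eta|j-k||t|}\le\kappa_t^2$. The triangle inequality for the Euclidean norm and (\ref{eq:dual}) give
\[
\Big(\sum_{k\ne j}M_{jk}^2\Big)^{1/2}\le\sum_t\kappa_t\|\omega_t^j\|_*<1 .
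\]
Thus $|M|_F^2<4n$. The standard inequality $(\mathrm{tr}\,M)^2\le\mathrm{rank}(M)\,|M|_F^2$ (compare \cite{Alon09}) yields $4n^2<4n^2$, a contradiction.

Consequently a maximal family of bad values with gaps at least $2\eta$ has fewer than $2n$ members. The intervals of radius $2\eta$ around them cover all bad values and define $\cE_1$.

For the last assertion, the states $Ev_0$ of the trajectories with $\|v_t\|\le e^{\eta|t|}$ form a symmetric compact convex set, which is the unit ball of a norm on its span. Choose $g$ as above for each vector of an Auerbach basis, and extend linearly. A point of the ball has at most $n$ coordinates, each of modulus at most one, which gives the factor $n$.
\end{proof}

\subsection{Zeros of a spectral density}

Proposition~\ref{prop:stop} concerns trajectories on $\Z$, while a point of $\Sigma_N$ provides only a finite one. We will extend it by least squares, and this requires locating the zeros of
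\[
\Delta(\zeta)=\det\big(L(\zeta)L(1/\zeta)^T\big).
\]
Let $p(\zeta)$ be the vector of the $n\times n$ minors of $\zeta E-D$. It is a real polynomial vector of degree $n$, since one entry is $\det(\zeta I-A)$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\Delta(\zeta)=p(\lambda/\zeta)^Tp(\lambda\zeta),
\end{equation}
which equals $|p(\lambda\zeta)|_2^2$ on the unit circle. By the Fej\'er--Riesz theorem,
\[
\Delta(\zeta)=c_0\,q(\zeta)q(1/\zeta),\qquad q(\zeta)=\prod_{k=1}^n(1-\mu_k\zeta),\qquad 1\ge|\mu_1|\ge\dots\ge|\mu_n|\ge0,
\]
where $c_0>0$ and $q$ has real coefficients. The numbers $c_0$ and $\mu_k$ depend on $s$.

\begin{lemma}\label{lem:zeros}
There is a union $\cE_2$ of fewer than $2n$ intervals, of total length at most $16n\eta$, such that $s\notin\cE_2$ implies $|\mu_k|\le e^{-k\eta}$ for $k=1,\dots,n$.
\end{lemma}

\begin{proof}
Let $\psi(s)$ be the mean of $\log|p|_2$ on the circle of radius $e^s$. The function $\log|p|_2$ is subharmonic, so $\psi$ is convex and nondecreasing \cite{Ransford95}. Its slopes are at most $n$, the degree of $p$. Hence $\nu=\psi''$ is a nonnegative measure of mass at most $n$.

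By Jensen's formula, for $a\ge0$ the mean of $\log|\Delta|$ on $|\zeta|=e^a$ is $\log c_0+\sum_i(a+\log|\mu_i|)_+$. The case $a=0$ gives $\log c_0=2\psi(s)$. The Cauchy--Schwarz inequality in (\ref{eq:CB}) then gives
\[
\sum_{i=1}^n(a+\log|\mu_i|)_+\le\psi(s+a)+\psi(s-a)-2\psi(s)\le a\,\nu\big((s-a,s+a)\big).
\]
If $|\mu_k|>e^{-k\eta}$, take $a=2k\eta$. Each of the first $k$ terms on the left exceeds $a/2$. So the open interval with center $s$ and radius $2k\eta$ has mass greater than $k/2$.

We conclude with the Vitali covering argument. Among all the intervals so obtained, repeatedly select one that is disjoint from those already selected and has the largest possible $k$. The selected values of $k$ sum to less than $2n$, so the process stops after fewer than $2n$ selections. Every interval of the family meets a selected one of at least the same radius. Its center therefore lies in that selected interval with the radius doubled. The doubled intervals have total length at most $8\eta\cdot2n$ and define $\cE_2$.
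\end{proof}

From now on $\cE=\cE_1\cup\cE_2$. This is a union of fewer than $4n$ intervals of total length at most $24n\eta=\delta$.

\subsection{Extending a finite trajectory}

\begin{lemma}\label{lem:decay}
Let $s\notin\cE$ and $\phi=r/\Delta$, where $r$ is a Laurent polynomial with exponents in $[-n,n]$. Then
\[
\sum_t|\phi_t|\le5n\max_{|\zeta|=1}|\phi(\zeta)|,\qquad\qquad |\phi_t|\le12n^3e^{-\beta|t|}\sup_j|\phi_j|\quad(t\in\Z).
\]
\end{lemma}

\begin{proof}
The expansion of $q\phi=r(\zeta)/(c_0q(1/\zeta))$ has no exponent above $n$. Hence $\sum_jq_j\phi_{t-j}=0$ for $t>n$, which is a recurrence of order $n$ for $(\phi_t)_{t\ge1}$. The hypothesis is invariant under $\zeta\mapsto1/\zeta$. Lemma~\ref{lem:hankel} thus applies to both tails and gives the first bound, with constant $4n+1$. By the same symmetry it suffices to prove the second bound for $t\ge1$.

Consider the Blaschke product
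\[
b(\zeta)=\frac{\zeta^nq(1/\zeta)}{q(\zeta)}=\prod_{k=1}^n\frac{\zeta-\bar\mu_k}{1-\mu_k\zeta},
\]
which has modulus one on the unit circle. On $|\zeta|=e^\beta$, its $k$-th factor has modulus at most $(e^\beta-|\mu_k|)/(1-|\mu_k|e^\beta)$, and this increases with $|\mu_k|$. By Lemma~\ref{lem:zeros} and $\coth a\le1+1/a$, it is at most
\[
\frac{\sinh((k\eta+\beta)/2)}{\sinh((k\eta-\beta)/2)}\le\exp\Big(\beta\coth\frac{k\eta-\beta}{2}\Big)\le\exp\Big(\beta+\frac2{7k}\Big).
\]
Since $n\beta\le1/192$, it follows that $|b|\le2n$ on that circle. Lemma~\ref{lem:hankel}, applied to $b(\zeta)$ and to $b(e^\beta\zeta)$, gives
\[
\sum_{j\ge0}|b_j|\le3n,\qquad \sum_{j\ge1}e^{\beta j}|b_j|\le4n^2 .
\]

Let $\phi^+=\sum_{t\ge1}\phi_t\zeta^t$. By the recurrence, $q\phi^+$ is a polynomial of degree at most $n$. Hence $\chi=\phi^+/b=\zeta^{-n}q\phi^+/q(1/\zeta)$ has no positive exponent. Since $1/b(\zeta)=b(1/\zeta)$, its coefficients are bounded by $3n\sup_j|\phi_j|$. For $t\ge1$ we conclude that
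\[
|\phi_t|=\Big|\sum_{j\ge t}b_j\chi_{t-j}\Big|\le4n^2e^{-\beta t}\cdot3n\sup_j|\phi_j| .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:ext}
Let $s\notin\cE$ and $e^{\beta N}\ge K$. Let $z$ be a trajectory on $\{0,\dots,N-1\}$ with $\|z_t\|\le c$, extended by zero to $\Z$. Then $z=v+f+h$, where $v,f,h$ depend linearly on $z$, $v$ is a trajectory on $\Z$, $f$ is a trajectory on $\N$, and
\[
\|f_t\|\le cKe^{-\beta|t|},\qquad \|h_t\|\le cKe^{-\beta|t-N|}\qquad(t\in\Z).
\]
\end{proposition}

\begin{proof}
Take $c=1$ and define
\[
\Gamma(\zeta)=L(1/\zeta)^T\big(L(\zeta)L(1/\zeta)^T\big)^{-1},\qquad Q(\zeta)=\Gamma(\zeta)L(\zeta).
\]
Then $L\Gamma=I$, and $Q$ is an orthogonal projector at each point of the unit circle. By the adjugate formula, all entries of $\Gamma$ and $Q$ have the form required in Lemma~\ref{lem:decay}.

The sequence $Lz$ is supported on $\{0,N\}$. Put
\[
f(\zeta)=\Gamma(\zeta)(Lz)_0,\qquad h(\zeta)=\zeta^N\Gamma(\zeta)(Lz)_N,\qquad v=z-f-h .
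\]
Then $Lv=0$ and $Lf$ is supported on $\{0\}$. Moreover $f+h=Qz$. The first bound of Lemma~\ref{lem:decay} and (\ref{eq:auerbach}) give $|f_t+h_t|_\infty\le5nd$ for all $t$.

Let $S=\max_t\max\{|f_t|_\infty,|h_t|_\infty\}$. The second bound of Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:fh}
|f_t|_\infty\le12n^3e^{-\beta|t|}S,\qquad |h_t|_\infty\le12n^3e^{-\beta|t-N|}S .
\end{equation}
Multiplying the two inequalities, $|f_t|_\infty|h_t|_\infty\le144n^6e^{-\beta N}S^2\le S^2/2$. At a time where one of the two norms equals $S$, the other is therefore at most $S/2$. Hence $S/2\le5nd$. Now (\ref{eq:fh}) and (\ref{eq:auerbach}) give the claim, since $120n^4d^2\le K$.
\end{proof}

\section{Universal convergence of the N-step sets}

\subsection{The main estimate}

For $\ell\in\{1,n\}$ define
\[
\eps_N(\ell)=2000\,\alpha^2d^6\exp\Big(-\frac{\delta N}{768\,\alpha n\ell}\Big).
\]

\begin{theorem}\label{th:main}
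Let Assumption~\ref{ass} hold, let $A,B$ be arbitrary and let $\delta\in(0,1]$. There is a union $\cE$ of fewer than $4n$ intervals, of total length at most $\delta$, such that the following holds whenever $\log\lambda\notin\cE$ and $N\ge1$. For every admissible trajectory $z$ on $\{0,\dots,N-1\}$ there is an admissible trajectory $y$ on $\N$ with
\begin{equation}\label{eq:y}
\|y_0-z_0\|\le\eps_N(\ell),\qquad \|y_t\|\le\eps_N(\ell)\quad(t\ge N),
\end{equation}
where $\ell=1$. In particular (\ref{eq:main}) holds. With $\ell=n$, the trajectory $y$ can be chosen to depend linearly on $z$.
\end{theorem}

\begin{proof}
We extend $z$ by Proposition~\ref{prop:ext}, stop it at a time $T$ by Proposition~\ref{prop:stop}, and average over $T$. The weights are chosen so that the part already stopped leaves enough room in $Z$ for the corrections. Put
\[
\gamma=\frac{\eta}{16\alpha\ell}\le\beta,\qquad H=\lfloor N/2\rfloor,\qquad \rho=Ke^{-\gamma H}.
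\]
Then $6\alpha^2\rho\le\eps_N(\ell)$. If $\rho>1$, take $y=0$.

Otherwise $e^{2\beta H}\ge K$. Restrict $z$ to $\{0,\dots,2H-1\}$ and write $z=v+f+h$ by Proposition~\ref{prop:ext}, with $c=\alpha$. For every integer $T\le H$, since $\beta\le\eta$,
\[
c_T:=\sup_te^{-\eta|t-T|}\|v_t\|\le\alpha+\alpha Ke^{-\beta|T|}+\alpha Ke^{-\beta(2H-T)}\le2\alpha+\alpha Ke^{-\beta|T|}.
\]
Proposition~\ref{prop:stop}, shifted in time, gives a sequence $g^{(T)}$ with $\|g_t^{(T)}\|\le\ell c_T\kappa_{t-T}$ such that $v_t\mathbf 1_{\{t<T\}}+g_t^{(T)}$ is a trajectory on $\Z$.

Let $W_t=\min\{1,e^{\gamma(t-H)}\}$ and $\pi_T=W_T-W_{T-1}$. The weights $\pi_T$ are nonnegative, vanish for $T>H$, and satisfy $\sum_{T>t}\pi_T=1-W_t$. For $T\le H$ we have $\pi_T\le\gamma e^{\gamma(T-H)}$, and hence
\[
\pi_Tc_T\le\alpha\gamma\big(2e^{-\gamma|T-H|}+\rho\big).
\]
Put $\bar g=\sum_{T\le H}\pi_Tg^{(T)}$. By $e^{-\gamma|T-H|}\le e^{-\gamma|t-H|}e^{\gamma|t-T|}$ and (\ref{eq:kappa}), this series converges absolutely at each time, and
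\begin{equation}\label{eq:gbar}
\|\bar g_t\|\le\frac{8\ell\alpha\gamma}{\eta}\big(2e^{-\gamma|t-H|}+\rho\big)=e^{-\gamma|t-H|}+\frac\rho2 .
\end{equation}
Adding $f$ to the average of the stopped trajectories gives the following trajectory on $\N$:
\[
\tilde y_t=f_t+(1-W_t)v_t+\bar g_t=(1-W_t)z_t+W_tf_t-(1-W_t)h_t+\bar g_t .
\]

Let $t\ge0$. Then $W_t\|f_t\|\le e^{\gamma(t-H)}\alpha Ke^{-\beta t}\le\alpha\rho$. Also $(1-W_t)\|h_t\|\le\alpha Ke^{-\beta H}\le\alpha\rho$, because $1-W_t=0$ for $t\ge H$. With (\ref{eq:gbar}),
\begin{equation}\label{eq:err}
\|\tilde y_t-(1-W_t)z_t\|\le e^{-\gamma|t-H|}+\tfrac52\alpha\rho .
\end{equation}
Since $e^{-\gamma|t-H|}\le W_t$, convexity gives
\[
\tilde y_t\in(1-W_t)Z\oplus(W_t+3\alpha\rho)Z=(1+3\alpha\rho)Z .
\]
Since $W_0=e^{-\gamma H}=\rho/K$, inequality (\ref{eq:err}) also gives $\|\tilde y_0-z_0\|\le3\alpha\rho$, and $\|\tilde y_t\|\le3\alpha\rho$ for $t\ge2H$.

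The trajectory $y=\tilde y/(1+3\alpha\rho)$ is admissible, and $\|y_0-\tilde y_0\|=3\alpha\rho\|y_0\|\le3\alpha^2\rho$. This proves (\ref{eq:y}). For $\ell=n$, each step of the construction is linear in $z$. Finally, a point of $\Sigma_N$ equals $Ez_0$ for some admissible $z$, while $Ey_0\in\Sigma_\infty$. This gives (\ref{eq:main}).
\end{proof}

\begin{remark}
The theorem also controls inner approximations. Let $\Omega\supseteq rX_s$, with $r>0$, be a convex $\lambda$-contractive set. Let $\Omega_N$ be the set of states that (\ref{eq:scaled}) can steer admissibly to $\Omega$ in $N$ steps, that is, the domain of a predictive controller with terminal set $\Omega$. If $\log\lambda\notin\cE$ and $\eps_N(1)\le r$, then $Ey_0\in\Omega_N$. Since $\Omega\subseteq\Omega_N$, we get $\Sigma_\infty\subseteq(1+\eps_N(1)/r)\Omega_N$. Thus the size of the terminal set affects the required horizon only through $\log(1/r)$.
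\end{remark}

\subsection{Randomly perturbed systems}

The estimate holds along every ray in the space of system matrices, so it applies to control invariance itself for randomly perturbed systems. The perturbation may respect a given structure, such as the block-diagonal one used in \cite{FA17}.

\begin{corollary}\label{cor:gauss}
Let Assumption~\ref{ass} hold, $\delta\in(0,1]$ and $\lambda=1$. Let $[A\ B]=\bar D+\tau G$, where $\tau>0$ and $G$ is standard Gaussian on a linear space of matrices of dimension $k\ge1$ containing $\bar D$. Then (\ref{eq:main}) holds with probability at least
\[
1-\frac\delta2\sqrt{2k+|\bar D|_F^2/\tau^2}.
\]
\end{corollary}

\begin{proof}
The failure event is Borel, because the support functions of $\Sigma_N$ and $\Sigma_\infty$ are upper semicontinuous in $D=[A\ B]$, and inclusion can be tested on rational directions. Write $D=e^s\Theta$ with $|\Theta|_F=1$. The system $D$ at rate $1$ is the system $\Theta$ at rate $e^{-s}$. By Theorem~\ref{th:main}, for each $\Theta$ the failing values of $s$ have measure at most $\delta$.

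The joint density $\varphi(s,\Theta)$ is proportional to $\exp(ks-|e^s\Theta-\bar D|_F^2/(2\tau^2))$. It vanishes as $s\to\pm\infty$, so $\sup_s\varphi\le\frac12\int|\partial_s\varphi|\,ds$. Integrating over $\Theta$, the failure probability is at most $\frac\delta2\,\mathbb E|\partial_s\log\varphi|$. The random variable $\partial_s\log\varphi=k-|G|_F^2-\langle\bar D,G\rangle/\tau$ has second moment $2k+|\bar D|_F^2/\tau^2$.
\end{proof}

\subsection{Continuous time}

The bound involves $\delta$ and $N$ only through their product, so it survives a vanishing sampling period. For $T\le\infty$, let $V_T$ be the set of states from which $\dot x=(A-sI)x+Bu$ can be kept in $X$ up to time $T$ by a measurable input with values in $U$.

\begin{corollary}
Let Assumption~\ref{ass} hold and $\delta>0$. For all $s\in\R$ outside a set of measure at most $\delta$, and all $T>0$,
\[
V_T\subseteq V_\infty\oplus2000\,\alpha^2d^6e^{-\delta T/(768\alpha n)}X_s .
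\]
\end{corollary}

\begin{proof}
For integers $k\ge\delta$, apply Theorem~\ref{th:main} to $(I+A/k,B/k)$, with $\delta/k$ in place of $\delta$ and $\lambda=e^{s/k}$. For each $k$ the exceptional values of $s$ have measure at most $\delta$. By Fatou's lemma, so do the values that are exceptional for all large $k$. Fix any other $s$, and let $k\to\infty$ through indices for which $s$ is not exceptional.

On bounded sets the scaled system reads $x^+=x+((A-sI)x+Bu)/k+O(k^{-2})$. Given $x\in V_T$, average its input over the sampling intervals. The resulting discrete trajectory is within $O(1/k)$ of the continuous one up to time $T$. As the origin is interior to $X$, a multiple $(1-O(1/k))x$ belongs to $\Sigma_{\lfloor kT\rfloor}$. The theorem gives admissible infinite trajectories whose initial states obey the claimed bound up to $o(1)$. Their interpolated states are uniformly Lipschitz. Along a subsequence, the states converge locally uniformly and the inputs converge weakly$^*$. Since $U$ is closed and convex, the limit is an admissible continuous-time trajectory, and its initial state lies in $V_\infty$.
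\end{proof}

\section{N-step conditions as LP problems}

Suppose now that $X$ and $U$ are polytopes given by linear inequalities, and that these inequalities, $A$, $B$, $\lambda$ and $\eps\in(0,1]$ are rational. The \emph{input size} is their total bit length. For $\eps$ a power of two, it depends on the accuracy only through $\log(1/\eps)$.

For $w=(x_0,u_0,\dots,u_{N-1})$, let $P_tw$ be the state of (\ref{eq:scaled}) at time $t$. Define the polytopes
\[
\cT_N=\{w:\ P_tw\in X\ (0\le t\le N),\ u_t\in U\ (0\le t<N)\},\qquad \cO_N(\sigma)=\{w\in\cT_N:\ P_Nw\in\sigma\B^n\}.
\]
Then $\Sigma_N=P_0\cT_N$, and $\Omega_k=P_0\cO_k(\sigma)$ is the $k$-step set of the box $\sigma\B^n$. Consider the following conditions on matrices $\Phi$ and $M$:
\begin{align}
\Phi\B^n&\subseteq\cO_N(\sigma), & P_0\Phi&=\sigma I, \label{eq:LP1}\\
M\cT_N&\subseteq(1+\eps)\cO_N(\sigma), & P_0M&=P_0 . \label{eq:LP2}
\end{align}
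By the Farkas lemma, a matrix $M$ maps a nonempty polyhedron $\{Fw\le f\}$ into $\{Gw\le g\}$ if and only if $TF=GM$ and $Tf\le g$ for some entrywise nonnegative matrix $T$. Both conditions are therefore LP constraints of size polynomial in $N$ and in the input size.

Condition (\ref{eq:LP1}) is the $N$-step test of \cite{FA17,FA18}. Condition (\ref{eq:LP2}) is the same kind of test between two projections, as in \cite{Sadraddini19}. Such tests are in general only sufficient. The linear version of Theorem~\ref{th:main} shows that here both eventually succeed.

\begin{algorithm}[H]
\caption{Contractive set with certified accuracy}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} matrices $A,B$, sets $X,U$, rate $\lambda$, accuracy $\eps$
\For{$N=1,2,4,\dots$}
\State maximize $\sigma\ge0$ subject to (\ref{eq:LP1})
\If{$\sigma>0$ and (\ref{eq:LP2}) is feasible}
\State \Return $\Omega_\infty=\co\big(\bigcup_{k=1}^N\Omega_k\big)$
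\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The output is represented, as in \cite{FA17}, by the projection of a polytope defined by $O(N^2)$ copies of the constraints.

\begin{theorem}\label{th:alg}
Let Assumption~\ref{ass} hold, with rational polytopic data.
\begin{enumerate}
\item[(i)] Any output of Algorithm~\ref{alg} is $\lambda$-contractive and satisfies $\Omega_\infty\subseteq\Sigma_\infty\subseteq(1+\eps)\Omega_\infty$.
\item[(ii)] Let $\cE$ be as in Theorem~\ref{th:main} and $\log\lambda\notin\cE$. If $r\B^n\subseteq\Sigma_\infty$ with $r>0$, and $X\subseteq R\B^n$, then the stop condition holds for all
\[
N\ge\frac{768\,\alpha n^2}{\delta}\,\log\frac{4000\,\alpha^3nd^6R}{r\eps}.
\]
\item[(iii)] If $\log\lambda\notin\cE$ and $(A/\lambda,B/\lambda)$ is stabilizable, the running time is polynomial in the input size, $\alpha$ and $1/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
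(i) Contractivity follows as in \cite[Proposition~1]{FA17}. System (\ref{eq:scaled}) can move each point of $\Omega_k$ into $\Omega_{k-1}$, and $\Omega_0=\sigma\B^n\subseteq\Omega_N$ by (\ref{eq:LP1}). By convexity it can move each point of $\Omega_\infty\subseteq X$ into $\Omega_\infty$. Hence $\Omega_\infty\subseteq\Sigma_\infty$. Applying $P_0$ to (\ref{eq:LP2}) gives $\Sigma_\infty\subseteq\Sigma_N\subseteq(1+\eps)\Omega_N$.

(ii) Put $\sigma_0=r/(2\alpha n)$. The bound on $N$ says that $R\,\eps_N(n)\le\eps\sigma_0$. Theorem~\ref{th:main} with $\ell=n$ thus gives a matrix $\Lambda$ with $\Lambda\cT_N\subseteq\cT_N$ and
\begin{equation}\label{eq:Lambda}
|P_0\Lambda w-P_0w|_\infty\le\eps\sigma_0,\qquad |P_N\Lambda w|_\infty\le\eps\sigma_0\qquad(w\in\cT_N).
\end{equation}
Choose $w^i\in\cT_N$ such that $P_0w^i$ is $r$ times the $i$-th unit vector, and let $Y=[\Lambda w^1\ \cdots\ \Lambda w^n]$. By (\ref{eq:Lambda}), $|P_0Y-rI|_\infty\le r/2$ and $|P_NY|_\infty\le r/2$. In particular $|(P_0Y)^{-1}|_\infty\le2/r$.

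For $x\in\B^n$, the vector $c=\sigma_0(P_0Y)^{-1}x$ has $|c|_\infty\le1/(\alpha n)$. The set $\cT_N$ is convex, contains the origin and satisfies $-\cT_N\subseteq\alpha\cT_N$, so $Yc\in\cT_N$. Moreover $|P_NYc|_\infty\le\sigma_0$. Hence $\sigma_0Y(P_0Y)^{-1}$ satisfies (\ref{eq:LP1}) with $\sigma=\sigma_0$.

An optimal pair $(\sigma,\Phi)$ therefore has $\sigma\ge\sigma_0$. Define
\[
M=\Lambda+\sigma^{-1}\Phi(P_0-P_0\Lambda).
\]
Then $P_0M=P_0$. By (\ref{eq:Lambda}), the first term maps $\cT_N$ into $\cO_N(\sigma)$, and the second maps it into $\eps\Phi\B^n\subseteq\eps\cO_N(\sigma)$. This proves (\ref{eq:LP2}).

(iii) Linear programs and rational linear systems are solvable in polynomial time \cite{Schrijver86}. It suffices, by (ii), to bound $\log(R/r)$ by a polynomial in the input size.

Let $C$ be the controllability matrix of $(A/\lambda,B/\lambda)$, with its blocks in the order of application of the inputs, and let $C^\dagger$ be its pseudoinverse. In each block of $n$ steps starting at $x$, apply the inputs $-C^\dagger(A/\lambda)^nx$. The state at the end of the block is $\bar Ax$, where $\bar A=(I-CC^\dagger)(A/\lambda)^n$. This matrix vanishes on the controllable subspace and induces $(A/\lambda)^n$ on the quotient. By stabilizability its spectral radius is less than one.

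The solution $S\succeq I$ of $S-\bar A^TS\bar A=I$ has polynomial bit size, and $|\bar A^k|_2^2\le|S|_2$ for all $k$. All states and inputs are thus bounded by $2^{\mathrm{poly}}|x_0|_\infty$. The sets $X$ and $U$ contain centered boxes of radius $2^{-\mathrm{poly}}$, so one can take $r=2^{-\mathrm{poly}}$. Since $X$ is a rational polytope, one can take $R=2^{\mathrm{poly}}$.
\end{proof}

The algorithm does not need to know $\delta$, $\alpha$ or $\cE$. Because $\cE$ consists of few intervals, a coarse grid of rates is enough to avoid it.

\begin{corollary}\label{cor:grid}
Let Assumption~\ref{ass} hold, with rational polytopic data. Let $\theta\in(0,1/2]$ be rational, and suppose that all uncontrollable eigenvalues of $(A,B)$, if any, have modulus less than $1-\theta$. For an integer $J\ge8n$, let $\lambda_j=1-j\theta/J$, $j=1,\dots,J$.

For all but fewer than $8n$ of these rates, Algorithm~\ref{alg} stops in time polynomial in the input size, $\alpha$, $1/\theta$ and $J$. A uniformly random $j$ therefore succeeds with probability greater than $1-8n/J$.

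In particular, a deterministic algorithm finds a rate $\lambda\in[1-\theta,1)$ and a control invariant set of (\ref{eq:system}) that is $\lambda$-contractive and within a factor $1+\eps$ of the maximal $\lambda$-contractive set. Its worst-case time is polynomial in the input size, $\alpha$ and $1/\theta$.
\end{corollary}

\begin{proof}
Take $\delta=4n\theta/J$. The numbers $\log\lambda_j$ are at least $\theta/J$ apart, so fewer than $\delta J/\theta+4n=8n$ of them lie in $\cE$. Theorem~\ref{th:alg}(iii) applies to the others. For the last claim, take $J=8n$, interleave the $J$ runs and return the first output. It is correct by Theorem~\ref{th:alg}(i).
\end{proof}

\section{Examples}

The following examples show what can and cannot be improved in Theorem~\ref{th:main}.

\subsection{Example 1: optimality of the rate}

Let $A=\mathrm{diag}(a_1,\dots,a_n)$ with $a_i=e^{-2\delta(i-1)/n}$, and let $B=I$, $X=\B^n$ and $U=b\B^n$ with $b>0$. The system is controllable and $\alpha=1$.

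For each $\log\lambda\in[-2\delta,0)$ there is $i$ with $0<\log(a_i/\lambda)\le2\delta/n$. If $b$ is small, then also $a_i-\lambda\ge2b$ on a set of values of $\log\lambda$ of measure greater than $\delta$. For those values, the half-width $c_k$ of the box $\Sigma_k$ in direction $i$ satisfies $c_0=1$ and $c_{k+1}=(\lambda c_k+b)/a_i$. Hence $c_\infty=b/(a_i-\lambda)\le1/2$, and
\[
c_N-c_\infty=(\lambda/a_i)^N(1-c_\infty)\ge\tfrac12e^{-2\delta N/n}.
\]

Whatever set of measure $\delta$ is discarded, some remaining rate needs
\[
N\ge\frac{n}{2\delta}\log\frac1{2\eps}
\]
steps to reach accuracy $\eps$. For $\alpha=1$ and $\eps\le1/(2d)$, this matches Theorem~\ref{th:main} up to an absolute constant. The case $n=1$, $\lambda=1-2b$, $b\to0$ shows that an exceptional set is necessary.

\subsection{Example 2: origin on the boundary}

Let $Ax+Bu=(x_2,x_3,u)$, $U=[0,1]$ and $X=\{x\in[0,1]^3:\ x_2^2\le x_1x_3\}$. These sets are compact and convex and contain the origin, but no finite $\alpha$ exists.

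Fix any $\lambda\in(0,1]$. The states of (\ref{eq:scaled}) have the form $(a_t,\lambda a_{t+1},\lambda^2a_{t+2})$, and the constraints require $0\le a_t\le1$ and $a_{t+1}^2\le a_ta_{t+2}$. If $a_1>a_0$, the sequence grows at least geometrically. Hence $x_2\le\lambda x_1$ on $\Sigma_\infty$. On the other hand, $a_t=2^{t/(N+2)-1}$ gives a point of $\Sigma_N$ with
\[
x_2-\lambda x_1\ge\frac{\lambda\log2}{2(N+2)} .
\]
Convergence is therefore not exponential for any $\lambda\in(0,1]$, and the interior condition in Assumption~\ref{ass} cannot be dropped.

\subsection{Example 3: additive disturbance}

Let $x^+=2x+w$ with $|w|\le b$, and let $X=[-1,1]$. As long as they are nonempty, the robust backward sets have half-widths given by $c_0=1$ and $c_{k+1}=(\lambda c_k-b)/2$. For every $\lambda\in[1/2,1]$ and $b>0$ they eventually become empty. For any prescribed $N$, however, the $N$-th set is nonempty for all these rates once $b$ is small enough. No bound independent of the data can therefore hold for robust invariance.

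\section{Conclusions}

For linear systems without disturbances, with compact convex constraints having the origin in their interior, slow convergence of the backward iteration is confined to a small set of contraction rates. Outside it, the required horizon depends only on the dimensions, the asymmetry of the constraints, the length of that set and the accuracy. Its order is optimal for symmetric constraints and small $\eps$. For stabilizable systems with rational polytopic constraints of polynomially bounded asymmetry, the implicit $N$-step method thus computes a certified near-maximal contractive set in polynomial time, after an inverse-polynomial change of the rate. It remains open whether the linear dependence on $\alpha$ is necessary, and whether the additional factor $n$ in the horizon of the certified algorithm can be removed.

\end{document}
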